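\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Js}{J^\star_\infty}
\newcommand{\bin}{b_{\rm in}}
\newcommand{\bout}{b_{\rm out}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Semialgebraic Functions That Arise as Value Functions of Infinite-Horizon $\ell_1/\ell_\infty$ Optimal Control}
\author{Claude}
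\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which functions can occur as value functions of infinite-horizon optimal control problems with $\ell_1$ or $\ell_\infty$ stage cost. These value functions have long been described as piecewise affine (PWA), and it was recently shown that the number of pieces can be infinite. We prove that they can reproduce, exactly, very general nonlinear functions. A problem is said to realize a function $f$ on a polytope if, on a full-dimensional polyhedral cone in a larger state space, its value function is the perspective of $f$ plus a linear function. For unconstrained, fully actuated systems and semialgebraic $f$, we show that $f$ is realized by a continuous PWA system if and only if it is Lipschitz, and by a linear system whose input matrix is selected by a fair coin if and only if it is Lipschitz and convex. Deterministic linear systems realize every Lipschitz second-order cone representable function, including every smooth semialgebraic function with positive definite Hessian, but they do not realize the largest eigenvalue of a symmetric $3\times3$ matrix. We obtain corresponding results for the optimal policy, and give a three-state linear example whose value function is analytic and nowhere affine on an open cone.
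\end{abstract}

\section{Introduction}
Optimal control problems with linear or piecewise affine (PWA) dynamics and $\ell_1$ or $\ell_\infty$ stage cost are attractive because of the structure of their solutions. Over a finite horizon, the value function and an optimal policy are PWA in the state, just as the constrained linear-quadratic problem has a piecewise quadratic value function \cite{bemporad}. A PWA description of the infinite-horizon solution was stated in \cite{baotic}, and it has guided the choice of function approximators in learning-based control \cite{he}.

Cordiano, He, and De Schutter \cite{cordiano} recently showed that the infinite-horizon value function can have infinitely many affine pieces. They also gave sufficient conditions for finitely many pieces, chiefly one-step controllability near the origin and a small input weight. In their discussion, they point out that a limit of PWA functions could even be smooth, as is the case for interpolants of $z^2$, but they do not decide whether this can happen to a value function. This leaves a basic question: \emph{which functions can the value function be?} We study it among the semialgebraic functions, which include piecewise polynomials, eigenvalues, and optimal values of parametric polynomial programs.

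The closest earlier results are of two kinds. Inverse optimality theorems produce a prescribed nonlinear policy or value function, but they put the nonlinearity into the problem data \cite{boldrin,baes,ouerdane}. With polyhedral data and finitely many variables, one obtains PWA solutions only \cite{hempel}. On the other hand, Ben-Tal and Nemirovski \cite{bental} approximate second-order cone constraints to accuracy $\varepsilon$ by linear programs of size $O(\log(1/\varepsilon))$, whose coefficients vary from stage to stage. In this paper the data are polyhedral and time-invariant, and the representation is exact.

We say that a problem \emph{realizes} a function $f$ on a polytope if its value function equals $sf(z)$ plus a linear function on a full-dimensional polyhedral cone of states $(s,sz,\xi)$, where $\xi$ collects auxiliary coordinates. The contributions are the following; the first three concern unconstrained, fully actuated systems.
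\begin{itemize}
\item A semialgebraic function is realized by a continuous PWA system if and only if it is Lipschitz. It is realized by a linear system whose input matrix is selected by a fair coin if and only if it is Lipschitz and convex. The stochastic case is among the directions proposed in \cite{cordiano}.
\item Deterministic linear systems realize every Lipschitz second-order cone representable function. In particular, they realize a smooth semialgebraic function with nonsingular Hessian if and only if it is convex. These systems satisfy all the assumptions of \cite{cordiano} other than the one on the input weight.
\item A linear output of the optimal policy can be prescribed together with the value function. It can be any continuous semialgebraic map in the PWA case, and in the stochastic case if $f$ is strictly convex. It can be any smooth semialgebraic map in the deterministic linear case if $f$ is smooth with positive definite Hessian.
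\item For deterministic systems with constraints, the position of the origin matters. If it may lie on the boundary of the constraint set, every convex Lipschitz semialgebraic function is, up to a constant, an affine slice of the value function of a linear system. If it is interior to a region with stabilizable dynamics and the weights have full column rank, the largest eigenvalue of a symmetric $3\times3$ matrix is not such a slice, even for PWA systems.
\end{itemize}

Section \ref{sec:problem} sets up the problem and Section \ref{sec:example} gives an example in closed form. Section \ref{sec:main} contains the main result, Section \ref{sec:origin} treats constrained problems, and Section \ref{sec:conclusions} concludes. Three technical lemmas are proved in the Appendix.

\section{Problem statement}\label{sec:problem}
We consider systems of the form
\begin{align}\label{eq:sys}
x_{t+1}=F_{w_t}(x_t,v_t)+d_t,
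\end{align}
with state $x_t\in\R^n$ and control input $u_t=(v_t,d_t)$. The variables $w_t$ are independent and uniformly distributed on $\{1,\dots,\nu\}$, and a policy chooses $u_t$ as a function of $w_0,\dots,w_{t-1}$. The value function is
\begin{align*}
\Js(x_0)=\inf\ \mathbb{E}\sum_{t=0}^\infty g(x_t,u_t),
\end{align*}
where $g(x,u)=\|Qx\|_p+\|Ru\|_p$, $p\in\{1,\infty\}$, and $Q,R$ have full column rank. There are no constraints until Section \ref{sec:origin}. We distinguish three classes:
\begin{itemize}
\item \emph{PWA systems:} $\nu=1$, and $F_1$ is continuous and PWA with finitely many pieces, with $F_1(0,0)=0$;
\item \emph{stochastic linear systems:} $\nu=2$ and $F_w=Ax+B_wv$;
\item \emph{deterministic linear systems:} $\nu=1$ and $F_1=Ax+Bv$.
\end{itemize}
The input $d$ makes these systems fully actuated, so the phenomena below are not due to a lack of controllability.

\begin{lemma}\label{lem:nec}
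In all three classes, $\Js$ is finite and Lipschitz, and optimal policies exist. In the linear classes, $\Js$ is convex.
\end{lemma}
\emph{Proof:} The input $(0,-F_1(x,0))$ steers $x$ to the origin, so $\Js$ is finite. A policy for $x'$ can be used from $x$ after adding $F_w(x',v_0)-F_w(x,v_0)$ to $d_0$. This correction does not depend on $w$, and the cost changes by $O(\|x-x'\|)$. Every finite history has positive probability and $R$ has full column rank, so the sublevel sets of the cost are compact in the product topology. Hence the infimum is attained. In the linear classes, the cost is jointly convex in the initial state and the policy. $\hfill\Box$

In particular, the deterministic linear systems satisfy Assumptions 1--3 of \cite{cordiano}.

Throughout, $P\subset\R^k$ is a polytope with nonempty interior. Since the value function of an unconstrained linear system is positively homogeneous, we associate with $f:P\to\R$ its perspective $\hat f(s,sz)=sf(z)$ on the cone $\hat P=\{(s,sz):s\ge0,\ z\in P\}$. If $f$ is Lipschitz, then so is $\hat f$.

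\begin{definition}\label{def:real}
A problem \emph{realizes} $f$ if there are a polyhedral cone $\Wcal\subseteq\R^{n-k-1}$ with nonempty interior, a number $\kappa$, and a vector $\lambda$ such that
\begin{align}\label{eq:real}
\Js(s,sz,\xi)=sf(z)+\kappa s+\lambda^\top\xi
\end{align}
on $\hat P\times\Wcal$. Given $\mu:P\to\R^j$, it realizes the pair $(f,\mu)$ if, in addition, there is a matrix $H$ such that the first input of every optimal policy from such a state satisfies $Hu_0=s\mu(z)$.
\end{definition}
Thus \eqref{eq:real} describes $\Js$ on a set with nonempty interior, and it gives $\Js(1,z,0)=f(z)+\kappa$.

A set is \emph{semialgebraic} if it is a finite Boolean combination of solution sets of polynomial inequalities, and a map is semialgebraic if its graph is. A \emph{smooth semialgebraic} map on $P$ is the restriction of a $C^\infty$ semialgebraic map on an open neighborhood of $P$. A set is \emph{second-order cone (SOC) representable} if it is a linear image of the solution set of finitely many linear matrix inequalities of size at most two. A function is SOC representable if its epigraph is.

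We will use two elementary facts:
\begin{itemize}
\item[(F1)] If the rows of $S$ are all the sign vectors, then $\|Qx\|_1=\|SQx\|_\infty$. Hence every construction for $p=1$ gives one for $p=\infty$.
\item[(F2)] If a linear function $\ell$ is positive on $\Kcal\setminus\{0\}$, where $\Kcal\subset\R^n$ is a closed cone, then there is an invertible $Q_0$ with $\|Q_0x\|_1\ge\ell(x)$ for all $x$ and with equality on $\Kcal$. Indeed, take as rows a basis whose elements sum to $\ell$ and are close to $\ell/n$.
\end{itemize}
The letter $C$ denotes constants that may change between occurrences.

\section{Explicit example}\label{sec:example}
We first show that the parabola mentioned in \cite{cordiano} does occur. This example needs only a scalar input $u$, so we omit $d$. With $x=(s,a,b)$, consider the Schur-stable system
\begin{align}\label{eq:ex}
s^+=\tfrac14s,\qquad a^+=u,\qquad b^+=\tfrac12a-\tfrac14s,
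\end{align}
and the cost $g=\|Qx\|_1+|u|$, where
$$\|Qx\|_1=2|s-a|+|a-b|+|a+b|.$$

\begin{proposition}\label{prop:ex}
On the open cone $|b|<a<s$, the value function of \eqref{eq:ex} is
$$\Js(s,a,b)=3s-a+\frac{a^2}{s}.$$
\end{proposition}
\emph{Proof:} Let $\varphi(z)=z^2-z+1$ on $[0,1]$ and $\varphi(z)=\max(z,1-z)$ elsewhere. On the invariant half-space $s>0$, set $W(x)=\|Qx\|_1+s\varphi(a/s)$. With $\omega=|2a/s-1|$ and $u=sy/4$,
$$|u|+W(x^+)=\tfrac s4\big[\,|y|+2|1-y|+2\max(|y|,\omega)+\varphi(y)\big].$$
The bracket is nonincreasing for $y\le0$ and nondecreasing for $y\ge1$. On $[0,1]$ it equals $(y-1)^2+2+2\max(y,\omega)$, so it is minimal at $y=\min(\omega,1)$. The minimum is $\omega^2+3$ if $\omega\le1$ and $2+2\omega$ otherwise, which is $4\varphi(a/s)$ in both cases. Thus $W$ satisfies the Bellman equation.

Since $W\ge0$, the minimizing inputs have total cost at most $W$. Conversely, a trajectory of finite cost converges to zero and $W(x)\le C\|x\|$, so its cost is at least $W(x_0)$. Hence $\Js=W$ for $s>0$. Finally, $\|Qx\|_1=2s$ on the stated cone. $\hfill\Box$

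\begin{remark}
This function is not affine on any open subset of the cone. By Baire's theorem, it therefore has no partition into countably many polyhedral affine pieces. The PWA description in \cite{baotic} is thus not restored by allowing an infinite sequence of regions.
\end{remark}

The optimal input applies the folding map $z\mapsto|2z-1|$, under which the parabola is self-similar. Folding is the device of \cite{bental}, and it is applied to the parabola in \cite{bogomolov,yarotsky}. We now turn self-similarity into a general method.

\section{Characterization of the value functions}\label{sec:main}
We first introduce self-similar cones and show how functions can be described over them. We then convert such a description into a control problem, prove the main result, and give examples.

\subsection{Preliminary definitions and lemmas}
\begin{definition}\label{def:red}
Let $\Ccal$ be a polyhedral cone in a space $\Vcal$ with $2\le\dim\Vcal<\infty$, and let $e$ be a linear function that is positive on $\Ccal\setminus\{0\}$. A \emph{reduction with $\nu$ branches} consists of a finite union $\Gamma\subseteq\Ccal^{1+\nu}$ of polyhedral cones, a number $\beta\in(0,1)$, and a Lipschitz, positively homogeneous function $\Phi:\Ccal\to\R_{\ge0}$ with zero set $\Scal$, such that:
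\begin{itemize}
\item[(R1)] every $(b,b_1,\dots,b_\nu)\in\Gamma$ satisfies
$$\textstyle\sum_we(b_w)=\beta e(b),\qquad \Phi(b)\le\sum_w\Phi(b_w);$$
\item[(R2)] for every $b\in\Scal$ there are $b_1,\dots,b_\nu\in\Scal$ with $(b,b_1,\dots,b_\nu)\in\Gamma$.
\end{itemize}
It is \emph{convex} if $\Gamma$ is a single polyhedral cone.
\end{definition}
A reduction replaces the claim $b\in\Scal$ by $\nu$ claims of the same kind. Their total size $e$ is smaller, while their total error $\Phi$ is not. Our first reduction is the one behind Proposition \ref{prop:ex}.

\begin{lemma}\label{lem:par}
Let $\Scal_0=\{(s,y,t):0\le y\le s,\ 0\le t\le s,\ y^2\le st\}$. For every $m\ge1$, there is a convex reduction with one branch for which $\Scal=\Scal_0^m$ and $\Phi\ge\dist(\cdot,\Scal)$.
\end{lemma}
\emph{Proof:} For $m=1$, let $\Ccal=\{0\le y\le s,\ 0\le t\le s\}$, $e=s$, and $\Phi=\max(y^2/s-t,0)$, with $\Phi(0)=0$. This function is Lipschitz on $\Ccal$, and increasing $t$ by $\Phi$ gives a point of $\Scal_0$. Define $\Gamma\subset\Ccal^2$ by
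$$s'=s/4,\qquad 4y'\ge|2y-s|,\qquad t'\le t-y+s/4.$$
For $s>0$ these relations imply $y'^2/s'-t'\ge y^2/s-t$, which gives (R1). For (R2), take $y'=|2y-s|/4$ and $t'=y'^2/s'$. For general $m$, take products of the cones and sums of the functions. $\hfill\Box$

The next two reductions use the self-similarity of polynomials under subdivision, cf.\ \cite{micchelli}. Fix $l,D\ge1$, and let $\Vcal$ be the dual of the space of polynomials of degree at most $D$ on $\R^l$. Write $\delta_y\in\Vcal$ for evaluation at $y$, and set
$$\Scal_1=\{s\delta_y:s\ge0,\ y\in[0,1]^l\},\qquad\Scal_2=\operatorname{conv}\Scal_1.$$
Let $\beta=2^{-1/l}$ and $|q|=\max_i\beta^i\max_{[0,1]^l}|\partial_iq|$. Then $\|b\|_*=\sup\{b(q):|q|\le1\}$ is a norm on $\{b\in\Vcal:b(1)=0\}$.

\begin{lemma}\label{lem:mom}
For $\nu\in\{1,2\}$, there is a reduction with $\nu$ branches for which $e(b)=b(1)$, $\Scal=\Scal_\nu$, and
\begin{align}\label{eq:Phi}
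\Phi(b)=\min\{\|b-b(1)\sigma\|_*:\sigma\in\Scal_\nu,\ \sigma(1)=1\}.
\end{align}
For $\nu=2$ it is convex.
\end{lemma}
\emph{Proof:} Let $\Ccal$ be the cone over a polytope in $\{b(1)=1\}$ that contains $\delta_y$ for all $y\in[0,1]^l$. The function \eqref{eq:Phi} is a minimum of uniformly Lipschitz seminorms over a compact set, and its zero set in $\Ccal$ is $\Scal_\nu$. For $w\in\{1,2\}$, define
$$\tau_w(y)=\Big(y_2,\dots,y_l,\frac{y_1+w-1}2\Big),\quad (T_wb)(q)=b(q\circ\tau_w).$$
The two images of the cube under $\tau_1,\tau_2$ have the cube as their union, and $T_w\delta_y=\delta_{\tau_w(y)}$. The chain rule gives $|q\circ\tau_w|\le\beta|q|$. Hence $T_w$ preserves $e$, maps $\Scal_\nu$ into itself, and satisfies $\|T_wb\|_*\le\beta\|b\|_*$ if $b(1)=0$. For $\nu=1$ and $\nu=2$, respectively, let
\begin{align*}
\Gamma&=\{(b,b_1)\in\Ccal^2:\beta b=T_1b_1\ \text{or}\ \beta b=T_2b_1\},\\
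\Gamma&=\{(b,b_1,b_2)\in\Ccal^3:\beta b=T_1b_1+T_2b_2\}.
\end{align*}
In these equations, replace each $b_w$ by $b_w(1)\sigma_w$, where $\sigma_w$ attains $\Phi(b_w)$. The right-hand side becomes a point of $\Scal_\nu$ with the same value of $e$, and it moves by at most $\beta\sum_w\Phi(b_w)$. This proves (R1). Property (R2) holds because the two images cover the cube. $\hfill\Box$

\begin{definition}\label{def:lift}
A \emph{lift} of a Lipschitz function $f:P\to\R$ over a reduction consists of a polyhedral cone $\Bcal\subseteq\Ccal$ and linear maps $Z:\Vcal\to\R^{1+k}$ and $c:\Vcal\to\R$ such that:
\begin{itemize}
\item[(L1)] for some $C$, every nonzero $b\in\Bcal$ satisfies $Zb\in\hat P\setminus\{0\}$ and $\hat f(Zb)\le c(b)+C\Phi(b)$;
\item[(L2)] for every $\zeta\in\hat P$, the following set is nonempty:
$$\Opt(\zeta)=\{b\in\Bcal\cap\Scal:Zb=\zeta,\ c(b)=\hat f(\zeta)\}.$$
\end{itemize}
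\end{definition}
The bound in (L1) must be linear in $\Phi$, because the stage cost can only penalize errors linearly. Polynomial equations for the graph of $f$ give, in general, only H\"older error bounds. The next lemma removes this difficulty.

\begin{lemma}\label{lem:poly}
Let $\bar f:\R^k\to\R$ be Lipschitz, with semialgebraic restriction to $P$, and let $\mu:P\to\R^j$ be continuous and semialgebraic. There are $l\ge1$ and polynomial maps $\phi,\phi_0,\chi$ from $\R^l$ to $\R^k,\R,\R^j$, respectively, such that:
\begin{enumerate}
\item $\phi_0(y)\ge\bar f(\phi(y))$ for all $y\in[0,1]^l$, and equality implies $\phi(y)\in P$ and $\chi(y)=\mu(\phi(y))$;
\item every $z\in P$ equals $\phi(y)$ for some $y\in[0,1]^l$ at which equality holds.
\end{enumerate}
\end{lemma}
For deterministic linear systems, we use the following two lemmas instead.

\begin{lemma}\label{lem:soc}
Let $f=\sum_if_i$ be a finite sum of Lipschitz, SOC representable functions on $P$. Then $f$ has a lift over a reduction of Lemma \ref{lem:par}. Moreover, there are linear functions $c_i$ with $c_i(b)=\hat f_i(\zeta)$ for all $\zeta\in\hat P$ and $b\in\Opt(\zeta)$.
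\end{lemma}

\begin{lemma}\label{lem:smooth}
A smooth semialgebraic function with positive definite Hessian on $P$ is SOC representable on $P$.
\end{lemma}
Lemmas \ref{lem:poly}--\ref{lem:smooth} are proved in the Appendix; the last is a consequence of two theorems of Scheiderer. We now construct the control problem.

\begin{lemma}\label{lem:real}
Let $f$ have a lift over a reduction with $\nu$ branches. Then $f$ is realized by a system \eqref{eq:sys} with $F_w(x,v)=Ax+\varphi_w(v)$ and $A^2=0$. The maps $\varphi_w$ are continuous, PWA, and positively homogeneous, and they are linear if the reduction is convex. Moreover, there is a linear map $H_0$ such that every optimal policy from $(\zeta,\xi)\in\hat P\times\Wcal$ satisfies $H_0u_0\in\Opt(\zeta)$.
\end{lemma}
\emph{Proof:} The controller will first discard the auxiliary state and propose a point of $\Opt(\zeta)$, and then apply the reduction forever. Part 1 describes this as a constrained process with linear cost, and Part 2 converts it to the required form.

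\emph{Part 1: A constrained process.} Rescale $\Phi$ so that (L1) holds with $C=1/2$. Extend $\Phi$ to all of $\Vcal$ by $b\mapsto\inf_{b'\in\Ccal}(\Phi(b')+L\|b-b'\|)$, with $L$ a Lipschitz constant, and extend $\hat f$ to $\R^{1+k}$ in the same way. The extensions are Lipschitz and positively homogeneous.

The section $\Ccal\cap\{e=1\}$ is compact. Choose a full-dimensional simplex in the hyperplane $\{e=1\}$ that is disjoint from it, and let $\Ccal_0$ be the cone over this simplex. There is a linear function $\pi_0$ that is negative on $\Ccal\setminus\{0\}$ and positive on $\Ccal_0\setminus\{0\}$. For a large constant $\Lambda$, set $\pi=\Lambda\pi_0$. Writing $s(\zeta)$ for the first coordinate of $\zeta$, define on $\R^{1+k}\times\Vcal$
\begin{align*}
\Psi(\zeta,b)&=\max\{\hat f(\zeta)+\pi(b),\ \Phi(b)-\Lambda s(\zeta)\},\\
\bar e(\zeta,b)&=\Lambda s(\zeta)+e(b).
\end{align*}
Note that $\Psi(0,b)=\Phi(b)$ for $b\in\Ccal$.

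A \emph{move} is an element $m=(\bin,\bout,b,b_1,\dots,b_\nu)$ of $\Bcal\times\Ccal_0\times\Gamma$. Its source, successors, and cost are the linear expressions
\begin{gather*}
Gm=(Z\bin,\ \bout+b),\qquad E_wm=(0,\ \bin/\nu+b_w),\\
\gamma(m)=c(\bin)+\pi(\bout).
\end{gather*}
Put $T(m)=\gamma(m)+\sum_w\Psi(E_wm)$ and $\Delta(m)=T(m)-\Psi(Gm)$.

By (L1), (R1), and compactness, every move satisfies $\|\bin\|\le Cs(Z\bin)$ and $\|b_w\|\le C\|b\|$. Since $\Phi$ is Lipschitz, we obtain, with $C$ independent of $\Lambda$,
\begin{align*}
T(m)&\ge c(\bin)+\Phi(\bin)+\pi(\bout)-C\|b\|,\\
T(m)&\ge\textstyle\sum_w\Phi(b_w)+\pi(\bout)-Cs(Z\bin).
\end{align*}
Choose $\Lambda\ge C$ so large that $\pi(b)\le-(C+1)\|b\|$ on $\Ccal$ and $\pi(\bout)\ge L\|\bout\|$ on $\Ccal_0$. Then (L1) and (R1) give
\begin{align}
T(m)&\ge\hat f(Z\bin)+\pi(\bout+b)+\tfrac12\Phi(\bin)+\|b\|,\label{eq:T1}\\
T(m)&\ge\Phi(\bout+b)-\Lambda s(Z\bin).\nonumber
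\end{align}
Hence $\Delta(m)\ge0$ for every move. After increasing $\Lambda$, every nonzero move also satisfies
\begin{align}\label{eq:mass}
\bar e(Gm)>\textstyle\sum_w\bar e(E_wm)\ge0,
\end{align}
because the difference of the first two expressions is $\Lambda s(Z\bin)-e(\bin)+e(\bout)+(1-\beta)e(b)$.

Let $\Acal=(\hat P\times\Ccal_0)\cup(\{0\}\times\Scal)$. Every $a\in\Acal$ is the source of a move with
\begin{align}\label{eq:good}
\Delta(m)=0\quad\text{and}\quad E_wm\in\Acal\ \text{ for all }w.
\end{align}
For $a\in\{0\}\times\Scal$, use (R2) with $\bin=\bout=0$. For $a=(\zeta,\bout)\in\hat P\times\Ccal_0$, take $\bin\in\Opt(\zeta)$ and $b=b_w=0$. Then $T(m)=\hat f(\zeta)+\pi(\bout)\le\Psi(a)\le T(m)$, which also shows that
\begin{align}\label{eq:Psi}
\Psi(\zeta,\bout)=\hat f(\zeta)+\pi(\bout)\quad\text{on }\hat P\times\Ccal_0.
\end{align}
Conversely, let a move have source $(\zeta,b')\in\hat P\times\Ccal_0$ and $\Delta(m)=0$. Then \eqref{eq:T1} and \eqref{eq:Psi} force $\Phi(\bin)=0$ and $b=0$. It follows that $b_w=0$ and $c(\bin)=\hat f(\zeta)$, so $\bin\in\Opt(\zeta)$.

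\emph{Part 2: Removing the constraints.} The moves form a finite union of polyhedral cones. List nonzero generators $m_1,\dots,m_N$ of these cones, and let $I_j$ index the generators of the $j$-th cone. Through the substitution $m=\sum_iv_im_i$, we regard $G,E_w,\gamma,\Delta$, and $\bin$ as functions of $v\in\R^N$. The moves correspond to the set $\Ucal$ of nonnegative vectors supported in a single $I_j$. Define
$$v_-=\max(-v,0),\qquad\omega(v)=\min_j\sum_{i\notin I_j}\max(v_i,0).$$
If the reduction is convex, there is only one cone and $\omega\equiv0$. Every $v$ lies within $\ell_1$ distance $\|v_-\|_1+\omega(v)$ of $\Ucal$. Thus, with $L_\Delta$ a Lipschitz constant of $\Delta$,
\begin{align}\label{eq:Delta}
\Delta(v)\ge-L_\Delta(\|v_-\|_1+\omega(v)).
\end{align}

Identify $\Vcal$ with a coordinate space, take the state $x=(a,r)$ with $a\in\R^{1+k}\times\Vcal$, and define $F_w$ by
\begin{align}\label{eq:dyn}
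a^+=\nu E_wv,\qquad r^+=(a-Gv,\ \omega(v)).
\end{align}
This has the form stated in the lemma. By \eqref{eq:mass} and (F2), there is an invertible $Q_0$ with $\|Q_0a\|_1\ge\bar e(a)$ and with equality on $G\R^N_{\ge0}$. For constants $K,M_1,M_2$, set
\begin{align*}
\rho^\top v&=\gamma(v)+(K-1)\bar e(Gv)-K\textstyle\sum_w\bar e(E_wv),\\
g(x,u)&=\|Q_0a\|_1+M_1\|r\|_1+\textstyle\sum_i\rho_i|v_i|+M_2\|d\|_1,\\
W(x)&=\Psi(a)+K\bar e(a)+M_1\|r\|_1.
\end{align*}
By \eqref{eq:mass}, we can fix $K$ so that $2\rho_i\ge L_\Delta+1$ for all $i$.

Consider the Bellman residual $\mathcal R=g(x,u)+\mathbb EW(x^+)-W(x)$. For $d=0$, positive homogeneity and $\sum_i\rho_i|v_i|=\rho^\top v+2\rho^\top v_-$ give
\begin{align*}
\mathcal R={}&\|Q_0a\|_1-\bar e(a)+\Delta(v)+2\rho^\top v_-\\
&+\Psi(Gv)-\Psi(a)+(K-1)\bar e(Gv-a)\\
&+M_1\big(\|a-Gv\|_1+\omega(v)\big).
\end{align*}
Let $M_1-1$ exceed both $L_\Delta$ and the Lipschitz constant of $\Psi+(K-1)\bar e$. Then let $M_2-1$ exceed the Lipschitz constant of $W$. By \eqref{eq:Delta}, for all $x$ and $u$,
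\begin{align}\label{eq:res}
\mathcal R\ge\|v_-\|_1+\omega(v)+\|a-Gv\|_1+\|d\|_1.
\end{align}
The right-hand side vanishes exactly when $v\in\Ucal$, $Gv=a$, and $d=0$, and in that case $\mathcal R=\Delta(v)$.

A policy of finite cost has $\mathbb E\|x_t\|\to0$. By telescoping, its cost equals $W(x_0)+\sum_t\mathbb E\mathcal R(x_t,u_t)\ge W(x_0)$. If $a_0\in\Acal$, apply a move \eqref{eq:good} with $d=0$ at every step. Then all residuals vanish. The cost is finite: we have $r_t=0$ for $t\ge1$ and $\|a_t\|+\|v_t\|\le C\bar e(a_t)$, and \eqref{eq:mass}, applied to the finitely many generators, shows that $\mathbb E\bar e(a_t)$ decays geometrically. Hence $\Js(x)=W(x)$ whenever $a\in\Acal$.

With $\Wcal=\Ccal_0\times\{r\ge0\}$, equation \eqref{eq:Psi} now yields \eqref{eq:real}. An optimal policy from $\hat P\times\Wcal$ has $\mathcal R(x_0,u_0)=0$, so \eqref{eq:res} and the end of Part 1 give $\bin(v_0)\in\Opt(\zeta)$. The case $p=\infty$ follows from (F1). $\hfill\Box$

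\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $f:P\to\R$ be semialgebraic and $p\in\{1,\infty\}$. For the three classes of Section \ref{sec:problem}, the following hold:
\begin{enumerate}
\item $f$ is realized by a PWA system if and only if it is Lipschitz.
\item $f$ is realized by a stochastic linear system if and only if it is Lipschitz and convex.
\item $f$ is realized by a deterministic linear system if it is Lipschitz and SOC representable. If $k=1$, or if $f$ is smooth with nonsingular Hessian on $P$, then $f$ is realized by such a system if and only if it is Lipschitz and convex.
\end{enumerate}
\end{theorem}
\emph{Proof:} All necessity statements follow from Lemma \ref{lem:nec} and $f(z)=\Js(1,z,0)-\kappa$.

For sufficiency, take $\nu=1$ in case 1) and $\nu=2$ in case 2). With $L$ a Lipschitz constant of $f$, extend $f$ by
\begin{align}\label{eq:ext}
\bar f(z)=\min_{z'\in P}\big(f(z')+L\|z-z'\|_1\big).
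\end{align}
This function is Lipschitz, and it is convex if $f$ is. Take $\phi,\phi_0,\chi$ from Lemma \ref{lem:poly}, for now with $\mu=0$, and take the reduction of Lemma \ref{lem:mom} with $D$ at least their degrees. Define
$$Zb=(b(1),b(\phi)),\quad c(b)=b(\phi_0),\quad\Bcal=\Ccal\cap Z^{-1}\hat P.$$
Every $\sigma\in\Scal_\nu$ with $\sigma(1)=1$ satisfies $\bar f(\sigma(\phi))\le\sigma(\phi_0)$. For $\nu=1$ this is item 1) of Lemma \ref{lem:poly}, and for $\nu=2$ it follows from that item and Jensen's inequality. Let $b\in\Bcal$ with $b(1)=1$, and let $\sigma$ attain \eqref{eq:Phi}. Since $|b(q)-\sigma(q)|\le|q|\Phi(b)$ for every $q$ and $\bar f$ is Lipschitz,
$$f(b(\phi))\le b(\phi_0)+C\Phi(b).$$
By homogeneity, this proves (L1). Item 2) of Lemma \ref{lem:poly} gives (L2), with $b=s\delta_y$. Lemma \ref{lem:real} now proves 1) and 2).

The first claim in 3) follows from Lemmas \ref{lem:soc} and \ref{lem:real}. Every closed convex semialgebraic subset of $\R^2$ is SOC representable \cite[Theorem 0.1]{plane}, which settles $k=1$. If $f$ is smooth and convex with nonsingular Hessian, then the Hessian is positive definite on $P$, and Lemma \ref{lem:smooth} applies. $\hfill\Box$

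The same construction lets us prescribe the policy independently of the value function.

\begin{theorem}\label{thm:policy}
Let $f:P\to\R$ be Lipschitz and semialgebraic, and let $\mu:P\to\R^j$ be continuous and semialgebraic. Then $(f,\mu)$ is realized:
\begin{enumerate}
\item by a PWA system;
\item by a stochastic linear system, if $f$ is strictly convex;
\item by a deterministic linear system, if $f$ and $\mu$ are smooth and $f$ has positive definite Hessian on $P$.
\end{enumerate}
\end{theorem}
\emph{Proof:} By Lemma \ref{lem:real} and homogeneity, it suffices to find a linear map that takes every $b\in\Opt(1,z)$ to $\mu(z)$.

For 1) and 2), use the lift from the previous proof with the given $\mu$. Write $b=\sum_i\theta_i\delta_{y_i}$ as a convex combination with positive weights, with only one term in case 1). Then
$$f(z)=\sum_i\theta_i\phi_0(y_i)\ge\sum_i\theta_i\bar f(\phi(y_i))\ge f(z).$$
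Thus equality holds in item 1) of Lemma \ref{lem:poly} at every $y_i$, so $\phi(y_i)\in P$. Using strict convexity in case 2), we get $\phi(y_i)=z$ for all $i$. Hence $b(\chi)=\mu(z)$.

For 3), write $f$ as the sum of the $2j$ functions $f_i^\pm=f/(2j)\pm\varepsilon\mu_i$. For small $\varepsilon>0$, they are SOC representable by Lemma \ref{lem:smooth}. Lemma \ref{lem:soc} then gives linear functions with $c_i^+(b)-c_i^-(b)=2\varepsilon\mu_i(z)$. $\hfill\Box$

\begin{remark}
In the deterministic classes, optimal trajectories satisfy $\|x_t\|+\|u_t\|\le C\|x_0\|$. The conclusions therefore remain valid near the origin if polytopic state and input constraints with the origin in their interior are added. The PWA systems \eqref{eq:dyn} have only one nonlinear component, whose switching surfaces pass through the origin.
\end{remark}

\subsection{Examples}
The value function of a finite-horizon linear-quadratic problem with positive definite weights and polyhedral constraints is SOC representable. It is also continuous and piecewise quadratic \cite{bemporad}, and hence Lipschitz on any polytope of feasible states. By Theorem \ref{thm:main}, it is realized by an unconstrained deterministic linear system with $\ell_1$ cost. The same holds for the Euclidean norm. Every polynomial, for instance $z_1z_2$, is realized by a continuous PWA system.

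For the stochastic class, let $P$ be the set of ternary sextic forms $q$ with coefficients in $[-1,1]$, and let $f(q)=\max_{\|y\|_2=1}q(y)$. This function is convex, Lipschitz, and semialgebraic, so it is realized. Yet its epigraph has no representation by finitely many linear matrix inequalities, even with auxiliary variables, because the cone of nonnegative ternary sextics has none \cite{shadows}. Stochastic $\ell_1$ value functions with a semialgebraic formula can therefore lie beyond exact semidefinite representation.

\section{Constrained problems and the position of the origin}\label{sec:origin}
We now turn to the deterministic constrained setting of \cite{cordiano}. The dynamics are affine on each of finitely many disjoint polyhedra $\Dcal_i$, possibly defined with strict inequalities, and $(x_t,u_t)$ must stay in their union $\Dcal$. The origin is an equilibrium, and the input $d$ need not be present. If the origin may lie on the boundary of $\Dcal$, constraints can take the place of the coin on a slice.

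\begin{proposition}\label{prop:boundary}
Let $f:P\to\R$ be Lipschitz and semialgebraic. There is a linear system with a convex polyhedral constraint set and with $\Js(1,z,0)=f(z)+\kappa$ on $P$, for some $\kappa$, if and only if $f$ is convex. A Schur-stable system with one input and three homogeneous inequality constraints suffices.
\end{proposition}
\emph{Proof:} Convexity is necessary as in Lemma \ref{lem:nec}. Conversely, let $f$ be convex and, after adding a constant, nonnegative. Its conjugate $f^*(\eta)=\max_{z\in P}(\eta^\top z-f(z))$ is Lipschitz and semialgebraic, and the subgradients of \eqref{eq:ext} lie in $[-L,L]^k$. Applying Lemma \ref{lem:poly} to $f^*$ on this cube gives
$$f(z)=\max_{y\in[0,1]^l}\big(\phi(y)^\top z-\phi_0(y)\big),\qquad z\in P.$$
Substitute $y_i=(1+\cos\vartheta_i)/2$, so that $\phi$ and $\phi_0$ become trigonometric polynomials. Choose $\alpha$ such that $\{t\alpha:t\ge0,\ t\in\mathbb Z\}$ is dense in the torus. The state consists of $\zeta=(s,\zeta')\in\R^{1+k}$ and a trigonometric polynomial $q$ of bounded degree, with
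$$\zeta^+=0,\qquad q^+=\tfrac12q(\cdot+\alpha)+u-\phi^\top\zeta'+s\phi_0.$$
The constraints are $q(0)\ge0$ and $0\le u\le s\max_Pf$.

From $(1,z,0)$, we have $u_t=0$ for $t\ge1$, and so $q_{t+1}(0)=2^{-t}q_1(t\alpha)$. Feasibility thus means $q_1\ge0$ and $0\le u_0\le\max_Pf$, that is, $f(z)\le u_0\le\max_Pf$. The mean of $q_1$ is $u_0+\ell(\zeta_0)$ for a linear function $\ell$. By (F2), for large $\kappa$ we can choose the state cost so that it equals $\kappa s-\frac12\ell(\zeta)$ plus one quarter of the mean of $q$ whenever $\zeta\in\hat P$ and $q\ge0$. With input cost $|u|/2$, the total cost is $\kappa+u_0$, whose minimum is $\kappa+f(z)$. $\hfill\Box$

In contrast, a restriction remains if the system is linear and unconstrained near the origin. The proof combines the factorization method of Yannakakis \cite{yannakakis} with an estimate of Lafforgue \cite{lafforgue}. The example is suggested by Fawzi's theorem that the $3\times3$ positive semidefinite cone is not SOC representable \cite{fawzi}.

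\begin{proposition}\label{prop:interior}
Suppose that the origin is interior to a region $\Dcal_j$ with stabilizable linear dynamics, that $Q$ and $R$ have full column rank, and that the optimal cost is attained whenever it is finite. Let $P$ be the set of symmetric $3\times3$ matrices with entries in $[-1,1]$. Then there are no affine map $x(\cdot)$ and constant $\kappa$ such that $\Js(x(X))=\lambda_{\max}(X)+\kappa$ on $P$.
\end{proposition}
\emph{Proof:} Suppose that they exist.

\emph{Part 1: A short factorization.} A stabilizing linear feedback shows that, for some $C_0,\eta>0$, we have $\Js(x)\le C_0\|Qx\|_p$ whenever $\|Qx\|_p\le\eta$. Along optimal trajectories from $x(P)$, the values $\Js(x_t)$ are uniformly bounded. Hence $\Js(x_t)\le C\|Qx_t\|_p$ for all $t$, and the Bellman equation gives $\Js(x_{t+1})\le\theta\Js(x_t)$ for a fixed $\theta\in(0,1)$. Thus $\|x_t\|+\|u_t\|\le C\theta^t$. In particular, there is $N_0$ such that $(x_t,u_t)\in\Dcal_j$ and $\|Qx_t\|_p\le\eta$ for $t\ge N_0$.

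Fix $N\ge N_0$. For each sequence of $N_0$ regions, consider the tuples consisting of a matrix $X\in P$, an $N$-step trajectory from $x(X)$ that follows this sequence and then stays in $\Dcal_j$, and numbers $\tau_0,\dots,\tau_N$, subject to
$$\|Qx_N\|_p\le\eta,\quad\tau_N\ge C_0\|Qx_N\|_p,\quad\tau_t\ge g(x_t,u_t)$$
for $t<N$. The number of these sets does not depend on $N$, and each is defined by $O(N)$ linear inequalities. For a unit vector $\xi\in\R^3$, the affine function $\sum_t\tau_t-\kappa-\xi^\top X\xi$ is nonnegative on each nonempty set, and hence on its closure. By Farkas' lemma, it is a nonnegative combination of $1$ and the slacks of the inequalities, with coefficients that depend only on $\xi$ and the set.

For a unit vector $y\in\R^3$ and $X=-yy^\top$, an optimal trajectory provides a tuple with $0\le\sum_t\tau_t-\kappa\le\varepsilon:=C\theta^N$. Select one such tuple for each $y$, evaluate the combination there, and set the terms of the other sets to zero. We obtain nonnegative functions $\alpha_i,\lambda_i$, $i\le r=O(N)$, with
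\begin{align}\label{eq:fact}
(y^\top\xi)^2\le\sum_{i=1}^r\alpha_i(y)\lambda_i(\xi)\le(y^\top\xi)^2+\varepsilon.
\end{align}
All selections are made from semialgebraic families, so these functions can be taken semialgebraic, and hence Borel measurable.

\emph{Part 2: Contradiction.} Let $\mathbb E_\delta$ be the rotation-invariant average over pairs of unit vectors with $y^\top\xi=\delta$. For $0\le\delta\le1/2$ and complex functions $\alpha,\lambda$ bounded by one, Lafforgue's estimate gives
\begin{align}\label{eq:laff}
|(\mathbb E_\delta-\mathbb E_0)[\alpha(y)\lambda(\xi)]|\le C\sqrt\delta.
\end{align}
Indeed, the associated averaging operator acts on spherical harmonics of degree $m$ by the Legendre polynomial
$$P_m(\delta)=\frac1\pi\int_0^\pi\big(\delta+\mathrm i\sqrt{1-\delta^2}\cos\vartheta\big)^m d\vartheta.$$
The base has modulus at most $\exp(-\frac38\sin^2\vartheta)$. Thus $|P_m|\le Cm^{-1/2}$ and $|P_m'|\le Cm^{1/2}$ on $[0,1/2]$ for $m\ge1$, and so $|P_m(\delta)-P_m(0)|\le C\sqrt\delta$.

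Take $N$ large and $\delta=\sqrt{2\varepsilon}$. By \eqref{eq:fact}, the number $h=\alpha_i(y)\lambda_i(\xi)/(3\varepsilon)$ lies in $[0,1]$ whenever $y^\top\xi\in\{0,\delta\}$. For such $h$, with the convention $0^{\mathrm i\omega}=0$,
$$h=\int_\R h^{\mathrm i\omega}\frac{d\omega}{\pi(1+\omega^2)}.$$
Each $h^{\mathrm i\omega}$ is a product of the form in \eqref{eq:laff}. Therefore
$$\varepsilon\le\sum_i(\mathbb E_\delta-\mathbb E_0)[\alpha_i\lambda_i]\le3\varepsilon rC\sqrt\delta,$$
where the first inequality follows from \eqref{eq:fact}. This gives $1\le CN\theta^{N/4}$, which is false for large $N$. $\hfill\Box$

The function $\lambda_{\max}$ is convex, Lipschitz, and semialgebraic. Hence the coin cannot be removed from part 2) of Theorem \ref{thm:main}, and switching at the origin cannot be avoided in part 1).

\section{Conclusions}\label{sec:conclusions}
We have determined which semialgebraic functions are realized by infinite-horizon $\ell_1$ or $\ell_\infty$ problems for fully actuated continuous PWA systems and stochastic linear systems. The only restrictions are Lipschitz continuity and, in the linear case, convexity. Deterministic linear systems already realize all smooth semialgebraic functions with positive definite Hessian. A PWA form of the solution is thus a consequence of additional conditions, such as those in \cite{cordiano}, and does not follow from polyhedral data alone.

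Two questions remain open. For deterministic unconstrained linear systems and $k\ge2$, we have not obtained a complete characterization. Also, the constructions use auxiliary states whose number depends on $f$, and we have not determined how many are needed.

\section*{Appendix}
\subsection{Proof of Lemma \ref{lem:poly}}
We parametrize the graph by a smooth variety and then remove the equations of the variety by a polynomial Newton-type step. The resulting penalty has the form used for optimization on manifolds in \cite{xiao}. We need three standard facts:
\begin{itemize}
\item[(a)] A closed semialgebraic set is a finite union of sets of the form $\{q_1\ge0,\dots,q_m\ge0\}$ with polynomials $q_i$ \cite[Theorem 2.7.2]{bcr}.
\item[(b)] For a reduced irreducible variety $V$ over $\R$, there is a projective morphism $\tilde V\to V$, with $\tilde V$ smooth, that is an isomorphism over the smooth locus of $V$ \cite{hironaka}.
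\item[(c)] If $\R[y]/I$ is a smooth $\R$-algebra, then the projection $\R[y]/I^2\to\R[y]/I$ has a right inverse that is a homomorphism of $\R$-algebras. This is the infinitesimal lifting property \cite{stacks}.
\end{itemize}

First, every nonempty compact semialgebraic set $X$ is the image, under a polynomial map, of the real points of a smooth affine variety whose set of real points is compact. We allow components of different dimensions, so this property is preserved by finite unions. By (a), after replacing $q_i\ge0$ by $q_i=t_i^2$, we may assume that $X=V(\R)$ for a reduced irreducible affine variety $V$. In (b), $\tilde V$ is closed in some $V\times\mathbb P^m$, so $\tilde V(\R)$ is compact. All its real points lie in the affine open subset where the sum of squares of the homogeneous coordinates is nonzero. Their image contains every smooth real point of $V$. The singular locus has smaller dimension and is covered by induction.

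Apply this to $X=\{(z,\bar f(z),\mu(z)):z\in P\}$. We obtain an ideal $I=(h_1,\dots,h_m)$ of $\R[y_1,\dots,y_l]$ with smooth quotient and compact real zero set $Y$, and a polynomial map $(\psi,\psi_0,\chi)$ that maps $Y$ onto $X$. After an affine change of variables, $Y\subset[0,1]^l$. By the Jacobian criterion, $Y$ is locally the zero set of some of the $h_i$ with independent gradients. Hence, on any compact set,
\begin{align}\label{eq:eb}
\dist(y,Y)\le C\max_i|h_i(y)|.
\end{align}

Let the polynomial $\eta_i$ represent the image of $y_i$ under the right inverse in (c), and put $\eta=(\eta_1,\dots,\eta_l)$. Then $\eta_i-y_i\in I$, so $\eta$ is the identity on $Y$. Also $h_i\circ\eta\in I^2$ for all $i$. With $\Sigma=\sum_ih_i^2$, inequality \eqref{eq:eb} therefore gives $\dist(\eta(y),Y)\le C\Sigma(y)$ on the cube.

The function $\psi_0-\bar f\circ\psi$ vanishes on $Y$ and is Lipschitz on bounded sets. Its value at $\eta(y)$ is thus at least $-C_1\Sigma(y)$ for some $C_1$. Set
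$$\phi=\psi\circ\eta,\qquad\phi_0=\psi_0\circ\eta+(C_1+1)\Sigma.$$
Then $\phi_0-\bar f\circ\phi\ge\Sigma$ on the cube, and the left-hand side vanishes exactly on $Y$. Since $(\phi,\phi_0,\chi)$ maps $Y$ onto $X$, both claims follow. $\hfill\Box$

\subsection{Proof of Lemma \ref{lem:soc}}
Let $\bar\tau$ exceed all values of the $f_i$, and consider the closed pointed cone
$$\Kcal=\{(s,sz,s\tau):s\ge0,\ z\in P,\ f_i(z)\le\tau_i\le\bar\tau\ \forall i\}.$$
Homogenize an SOC representation of its section $s=1$. Solutions with $s=0$ are recession directions, so they project to zero because the section is compact. Introducing slack matrices and splitting free variables, we obtain $\Kcal=\Pi(\Lcal\cap\Qcal)$. Here $\Pi$ is linear, $\Lcal$ is a subspace, and $\Qcal$ is a product of positive semidefinite cones of sizes at most two. Choose such a representation with the smallest total size. It has two properties.

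First, $\Lcal$ contains a point $X^1$ all of whose blocks are positive definite. Otherwise, the elements of $\Lcal\cap\Qcal$ would have a common kernel vector in some block, and this block could be made smaller.

Second, $\Pi X\ne0$ for every nonzero $X\in\Lcal\cap\Qcal$. Suppose that $X^0$ violates this, and let $X'$ denote the blockwise compression of $X$ to the kernel of $X^0$. Take $X\in\Lcal$ with $X'\succeq0$, and $\varepsilon>0$. By the Schur complement, $X+\varepsilon X^1+tX^0\in\Qcal$ for large $t$. Since $\Kcal$ is closed, $\Pi X\in\Kcal$. Since $\Kcal$ is pointed, $X'=0$ then implies $\Pi X=0$. So $\Pi$ factors through the compression on $\Lcal$, and we obtain a smaller representation, a contradiction.

The $2\times2$ positive semidefinite cone is the sum of the four images of $\Scal_0$ under
$$(s,y,t)\mapsto\begin{bmatrix}s&\pm y\\ \pm y&t\end{bmatrix},\quad\begin{bmatrix}t&\pm y\\ \pm y&s\end{bmatrix},$$
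because these images are convex subcones that together contain all its matrices of rank one. A scalar block is the image of $\Scal_0$ under $(s,y,t)\mapsto s$. Hence $\Qcal=\Theta\Scal_0^m$ for some $m$ and a linear map $\Theta$ that annihilates no nonzero point of $\Scal_0^m$.

Use the reduction of Lemma \ref{lem:par}, write $\Pi\Theta b=(Zb,(c_i(b))_i)$, and put $c=\sum_ic_i$. By the second property and compactness, there is $\varepsilon>0$ such that the first coordinate $s(Zb)$ is at least $\varepsilon e(b)$ for all $b\in\Scal_0^m$ with $\Theta b\in\Lcal$. All such points therefore belong to
$$\Bcal=\{b\in\Ccal:\Theta b\in\Lcal,\ Zb\in\hat P,\ s(Zb)\ge\varepsilon e(b)\}.$$
Thus $\Pi\Theta(\Bcal\cap\Scal_0^m)=\Kcal$, which gives (L2). On $\Opt(\zeta)$ we have $c_i(b)\ge\hat f_i(\zeta)$, and the sums over $i$ agree, so equality holds for each $i$.

For $b\in\Bcal$, the point $\Theta b$ is within $C\Phi(b)$ of $\Qcal$. By the first property, $\Theta b+C'\Phi(b)X^1\in\Lcal\cap\Qcal$ for a constant $C'$. Hence $\Pi\Theta b$ is within $C\Phi(b)$ of $\Kcal$, and (L1) follows because $\hat f$ is Lipschitz. $\hfill\Box$

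\subsection{Proof of Lemma \ref{lem:smooth}}
Besides the planar theorem \cite[Theorem 0.1]{plane}, we use \cite[Theorem 1.2]{smooth}: a compact convex semialgebraic set with nonempty interior is SOC representable if its boundary has strictly positive curvature and is locally defined by a $C^\infty$ semialgebraic inequality with nonzero gradient.

Fix a point of $P$ and translate it to the origin. Write $f=f_2+h$, where $f_2$ is the second-order Taylor polynomial, and choose $\delta>0$ with $2\delta I\preceq\nabla^2f(0)$. As $\eta\to0$, the function $h_\eta(y)=h(\eta y)/(\delta\eta^2)$ tends to zero in $C^2$ on $\|y\|_2\le2$. For small $\eta$, the function
$$\|y\|_2^2+(t-h_\eta(y))^2$$
therefore has positive definite Hessian on $\{\|y\|_2<2,\ |t|<3\}$, and its sublevel set at level one satisfies the hypotheses just stated. The lower boundary of this set is the graph of $\psi_1(y)=h_\eta(y)-\sqrt{1-\|y\|_2^2}$, so $\psi_1$ is SOC representable.

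The function $t^2+\sqrt{1-t^2}$ is convex and nondecreasing on $[0,1/2]$. By the planar theorem, its composition $\psi_2$ with $\|y\|_2$ is SOC representable on $\|y\|_2\le1/2$. On this ball,
$$f(\eta y)=\delta\eta^2\big(\psi_1(y)+\psi_2(y)\big)+\big(f_2(\eta y)-\delta\eta^2\|y\|_2^2\big),$$
and the last term is a convex quadratic. Thus $f$ is SOC representable on a ball around each point of $P$.

Finitely many of these balls cover $P$. The epigraph of $f$ over $P$ is convex, so it is the convex hull of finitely many SOC representable sets. Such a hull is SOC representable \cite[Proposition 1.6]{plane}. $\hfill\Box$

\end{document}
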